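\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Opt}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{{\bf x}}

\begin{document}

\title{Mutiny in Wonderland:\\[0.1cm] Tight Bicriteria Guarantees against Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bicriteria Guarantees against Coalitions}
\institute{}
\maketitle

\begin{abstract}
Noel, Suzuki and Vetta showed that liquid democracy has approximate Nash equilibria of high welfare. We obtain such guarantees against coalitions of every size, in a wide class of games, when the agents may follow a public lottery over pure profiles. Every finite polymatrix game with non-negative payoffs has a lottery from which no coalition, even one that sees the draw, can more than double the expected utility of all its members. More generally, suppose each utility is a sum of non-negative terms that each involve at most $k$ other agents. Then $\epsilon$-strong lotteries are guaranteed to exist exactly when $\epsilon\ge\frac{k}{k+1}$, and their price of stability is exactly $1-k\frac{1-\epsilon}{\epsilon}$. In liquid democracy their price of stability is exactly $\epsilon$ whenever $\epsilon\ge\frac23$.
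\end{abstract}

\section{Introduction}

We ask two things of an equilibrium: that it be stable, and that it be good for society. Noel, Suzuki and Vetta~\cite{NSV21} found the exact exchange rate between the two in liquid democracy, the system in which each agent either votes or passes her vote, transitively, to a proxy. Every exact equilibrium may have negligible welfare. But for each $\epsilon$ there is a mixed profile that gives every agent a $(1-\epsilon)$ fraction of her best response utility and has welfare at least $\epsilon\cdot\Opt$.

This guarantee protects against a lone agent who cannot see the coin flips of the others. Both restrictions are awkward. Delegations are meant to be transparent and retractable, so an agent can inspect the realized delegation graph before she responds to it. Moreover, voters organize. Similar concerns arise in any game played on a social network. Yet exact stability against coalitions is impossible even in the prisoner's dilemma.

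Our aim is to find out what survives when both restrictions are dropped. We let the agents follow a public lottery over pure profiles. A coalition of any size may stage a {\em mutiny}: its members agree on a rule for changing their actions after they see the draw. The lottery is {\em $\epsilon$-strong} if every mutiny has a member who already receives a $(1-\epsilon)$ fraction of the expected utility that the mutiny would give her. When do such lotteries exist, and how much welfare can they provide? We answer both questions in terms of one parameter of the game, for a class that extends far beyond liquid democracy.

\subsection{Background}

Strong equilibria are due to Aumann~\cite{Aum59}. Correlated versions were studied by Moreno and Wooders~\cite{MW96}, whose coalitions see their own recommendations, and by Rozenfeld and Tennenholtz~\cite{RT06}. None of these equilibria need exist. Bachrach et al.~\cite{BSTV14} bound their welfare when they do exist, and also bound the welfare of coalitional dynamics. Recently, Liu, Farina and Ozdaglar~\cite{LFO26} responded to non-existence by computing the lottery that minimizes the largest average gain of a coalition.

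The closest existence results concern {\em coordination}. Anshelevich and Sekar~\cite{AS14} find a pure profile that is stable against coalitions up to a factor $2$ when agents benefit from choosing the same option as their neighbours. Rahn and Sch\"afer~\cite{RS15} obtain the factor $2$, against pure deviations, for polymatrix games in which the two ends of each edge receive the same non-negative payoff. Their proof uses social welfare as a potential function. Once interests can conflict there is no such potential and, as matching pennies shows, no pure profile gives any finite factor. We know of no earlier constant guarantee for general non-negative polymatrix games.

Fixed point and minimax arguments also give fractional forms of the core~\cite{Sca67,AF03,CJMW19}. There, a blocking coalition relies only on its own resources. Here it keeps whatever it was receiving from the agents who stay loyal.

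The trade-off between approximate stability and welfare was studied for bimatrix games, with additive error, by Czumaj, Fasoulakis and Jurdzi\'nski~\cite{CFJ15}. We use the multiplicative formulation of~\cite{NSV21}, whose delegation game generalizes that of Escoffier, Gilbert and Pass-Lanneau~\cite{EGP19}.

\subsection{Contributions}

All our games are finite and have non-negative utilities. In Section~\ref{sec:model} we define the {\em exposure} of a game. It is at most $k$ if each utility is a sum, or a maximum of sums, of non-negative terms that each involve at most $k$ other agents. So polymatrix games have exposure at most $1$, whatever the numbers of agents, actions and neighbours. Our main result is proved in Section~\ref{sec:bicriteria}.

\begin{thm}\label{thm:upper}
Let $k\ge1$ and $\epsilon\in[\frac{k}{k+1},1]$. Every game of exposure at most $k$ has an $\epsilon$-strong lottery with welfare at least $\left(1-k\frac{1-\epsilon}{\epsilon}\right)\cdot\Opt$.
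\end{thm}

Neither the range of $\epsilon$ nor the welfare bound can be improved.

\begin{thm}\label{thm:lower}
Let $k\ge1$ be an integer. If $\epsilon<\frac{k}{k+1}$ then some game of exposure at most $k$ has no $\epsilon$-strong lottery. If $\epsilon\ge\frac{k}{k+1}$ and $\gamma>0$ then, in some game of exposure at most $k$, every $\epsilon$-strong lottery has welfare at most $\left(1-k\frac{1-\epsilon}{\epsilon}+\gamma\right)\cdot\Opt$. For $k=1$ the games are polymatrix games, and the only mutinies needed are by two agents who ignore the draw.
\end{thm}

\begin{cor}\label{cor:polymatrix}
Every non-negative polymatrix game has a $\frac12$-strong lottery, and $\frac12$ is best possible. For $\epsilon\in[\frac12,1]$, the price of stability of $\epsilon$-strong lotteries in these games is exactly $2-\frac1\epsilon$.
\end{cor}

For example, half of the optimal welfare is always compatible with no coalition more than tripling the utility of all its members. Section~\ref{sec:liquid} returns to liquid democracy. There, for $\epsilon\ge\frac23$, the welfare guarantee of~\cite{NSV21} holds in full against informed coalitions.

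\begin{thm}\label{thm:liquid}
In the liquid democracy game:\\
\indent (a) For $\epsilon\in[\frac12,1]$, some $\epsilon$-strong lottery has welfare at least $(2-\frac1\epsilon)\cdot\Opt$.\\
\indent (b) For $\epsilon\in[\frac23,1]$, the price of stability of $\epsilon$-strong lotteries is exactly $\epsilon$.\\
\indent (c) For $\epsilon\in[\frac34,1]$, some profile of independent mixed strategies is $\epsilon$-strong and has welfare at least $\frac12(1+\sqrt{4\epsilon-3})\cdot\Opt$.
\end{thm}

Finally, Section~\ref{sec:extensions} shows that the public lottery is essential to Corollary~\ref{cor:polymatrix}. Suppose the $n$ agents must randomize independently, while a coalition may correlate its own play but does not see the draw. Then the factor $2$ becomes a factor between $\Omega(\log n)$ and $O(\log^2 n)$.

\section{A Model of Mutiny}\label{sec:model}

\subsection{Lotteries and Mutinies}

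A game has agents $V=\{1,\dots,n\}$, finite action sets $A_i$, and utilities $u_i:A\to\mathbb{R}_{\ge0}$, where $A=\prod_i A_i$. A {\em lottery} is a probability distribution $\mu$ on $A$, and we write $u_i(\mu)=\E_{a\sim\mu}[u_i(a)]$. Its welfare is $\sum_i u_i(\mu)$, and $\Opt=\max_{a\in A}\sum_i u_i(a)$. We identify a profile of mixed strategies with the product lottery it generates.

A {\em mutiny} is a pair $(C,\varphi)$. The coalition $C\subseteq V$ is non-empty. The rule $\varphi$ assigns to each $a\in A$ a distribution over the profiles that agree with $a$ outside $C$. Let $\mu\varphi$ be the lottery obtained by drawing $a$ from $\mu$ and then drawing from $\varphi(a)$. The mutiny {\em blocks} $\mu$ if
$$(1-\epsilon)\cdot u_i(\mu\varphi)\ >\ u_i(\mu)\qquad\forall i\in C.$$
A lottery that no mutiny blocks is {\em $\epsilon$-strong}. The {\em price of stability} of a class of games is the infimum, over the class, of the best welfare of an $\epsilon$-strong lottery divided by $\Opt$.

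A mutiny is {\em blind} if the new actions of $C$ are drawn independently of $a$. Thus a mixed profile is an $\epsilon$-Nash equilibrium in the sense of~\cite{NSV21} when no blind mutiny by one agent blocks it. Our mutineers know at least as much as those of~\cite{MW96,RT06}, so an $\epsilon$-strong lottery is also an approximate strong correlated equilibrium.

\subsection{Exposure}

A game has {\em exposure at most $k$} if, for each agent $i$ and profile $a$, there are numbers $c_{ij}(a)\ge0$, for $j\neq i$, such that
\begin{align}
\sum_{j\ne i}c_{ij}(a)\ &\le\ k\cdot u_i(a),\label{eq:exp1}\\
u_i(a)-u_i(b)\ &\le\ \sum_{j:\,b_j\ne a_j}c_{ij}(a)\qquad\text{for all $b\in A$ with $b_i=a_i$.}\label{eq:exp2}
\end{align}
Think of $c_{ij}(a)$ as the amount that $i$ has riding on the loyalty of $j$. This condition is a relative of fractional certificate complexity~\cite{Aar08} and of self-bounding functions~\cite{BLM00}.

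\begin{lem}\label{lem:exposure}
Suppose each $u_i$ is built, by finite sums and maxima, from non-negative terms that each depend on $a_i$ and on the actions of at most $k$ other agents. Then the game has exposure at most $k$.
\end{lem}
\begin{proof}
Let $g$ be a term that depends on $a_i$ and on a set $J$ of at most $k$ other agents. Put $c_{ij}(a)=g(a)$ for $j\in J$, and $c_{ij}(a)=0$ otherwise. Then (\ref{eq:exp1}) holds for $g$. So does (\ref{eq:exp2}), since either $b$ agrees with $a$ on $J$ or the right side is at least $g(a)$. For a sum of functions, add their coefficients. For a maximum, use the coefficients of a function that attains the maximum at $a$. \qed
\end{proof}

In a {\em non-negative polymatrix game}, $u_i(a)=\sum_{j\ne i}f_{ij}(a_i,a_j)$ for arbitrary functions $f_{ij}\ge0$. These games have exposure at most $1$. Graphical games in which each agent has at most $k$ neighbours have exposure at most $k$.

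\subsection{The Liquid Democracy Game}

In the game of~\cite{NSV21}, each agent abstains, votes, or delegates to another agent. If the chain of delegations starting at $i$ ends at a voter $j$, possibly $i$ herself, then $j$ is the {\em guru} of $i$ and $i$ receives $u_{ij}\in[0,1]$. An agent with no guru receives $0$. For a set $S\subseteq V$ define
$$m_i(S)=\max_{j\in S}u_{ij},\qquad
v_i(S)=\begin{cases}u_{ii}&\text{if }i\in S\\ m_i(S)&\text{if }i\notin S\end{cases}$$
where $m_i(\emptyset)=0$. Any profile whose set of voters is $S$ gives agent $i$ at most $v_i(S)$. Equality holds for every agent in the {\em star profile} $\sigma(S)$, where each agent outside $S$ delegates directly to her favourite member of $S$ (or abstains if $S=\emptyset$). Hence $\Opt=\max_S\sum_i v_i(S)$.

Unlike $\epsilon$-Nash equilibria, $\epsilon$-strong lotteries do not exist for all $\epsilon$.

\begin{lem}\label{lem:fifth}
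Some liquid democracy game has no $\epsilon$-strong lottery for any $\epsilon<\frac15$.
\end{lem}
\begin{proof}
Take the instance $u_1=(\frac12,1,0)$, $u_2=(0,\frac12,1)$, $u_3=(1,0,\frac12)$ from~\cite{NSV21}. An agent who sees the set $S$ of voters can obtain $m_i(S\cup\{i\})$ on her own. For $|S|=0,1,2,3$, the sum of these three values is $\frac32,2,\frac52,3$, whereas $\sum_i v_i(S)$ is $0,\frac32,2,\frac32$. So, under any lottery, the welfare is at most $\frac45$ of the positive total that the three lone mutinies would earn. One of them therefore blocks. \qed
\end{proof}

A long chain of delegations exposes an agent to everyone on it. We avoid this by using only star profiles.

\begin{lem}\label{lem:stars}
The conclusion of Theorem~\ref{thm:upper} with $k=1$, if valid for games of exposure at most $1$, is valid for the liquid democracy game.
\end{lem}
\begin{proof}
Consider the game in which each agent only chooses whether to belong to $S$, and receives $v_i(S)$. Once her own choice is fixed, $v_i$ is a maximum of terms that each involve at most one other agent. So this game has exposure at most $1$, and it has the same optimum. Given an $\epsilon$-strong lottery over sets $S$, play $\sigma(S)$. This preserves all utilities. A mutiny against the new lottery induces a mutiny against the old one, by the same coalition: record who votes afterwards. The induced mutiny pays each member at least as much, so the new lottery is $\epsilon$-strong. \qed
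\end{proof}

\section{The Price of Stability of Strong Lotteries}\label{sec:bicriteria}

Following Nash~\cite{Nas51}, we will move a lottery towards its profitable deviations and study a fixed point. At a fixed point the lottery is stationary under a weighted mixture of deviations, as in the proof of Hart and Schmeidler~\cite{HS89} that correlated equilibria exist. The difficulty is that every mutiny may harm the agents outside it, and there are exponentially many coalitions.

The remedy is to look at the agent who carries the largest weight of mutinies. Nobody she relies on mutinies more often than she does, so she gains more than she loses. (A saturated agent plays a similar role in Scarf's lemma~\cite{Sca67,AF03}.)

\subsection{The Damage Done by Mutinies}

Let $R$ be a finite family of mutinies $r=(C_r,\varphi_r)$, with weights $w_r\ge0$. The {\em load} of agent $i$ is $\ell_i=\sum_{r:\,i\in C_r}w_r$. Let $L=\max_i\ell_i$.

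\begin{lem}\label{lem:damage}
In a game of exposure at most $k$, every lottery $\mu$ and agent $i$ satisfy
$$\sum_{r:\,i\notin C_r}w_r\cdot\big(u_i(\mu)-u_i(\mu\varphi_r)\big)\ \le\ kL\cdot u_i(\mu).$$
\end{lem}
\begin{proof}
Put $\bar c_{ij}=\E_{a\sim\mu}[c_{ij}(a)]$. If $i\notin C_r$ then the mutiny $r$ keeps the action of $i$ and changes actions only within $C_r$. So (\ref{eq:exp2}) gives $u_i(\mu)-u_i(\mu\varphi_r)\le\sum_{j\in C_r}\bar c_{ij}$. Multiplying by $w_r$, summing, and applying (\ref{eq:exp1}), we bound the left side by
$$\sum_{j\ne i}\ell_j\cdot\bar c_{ij}\ \le\ L\cdot\sum_{j\neq i}\bar c_{ij}\ \le\ kL\cdot u_i(\mu).$$
This is the claim. \qed
\end{proof}

The bound depends on the maximum load. The total weight, the sizes of the coalitions and the number of agents are irrelevant.

\subsection{A Stable Solution}

Fix a game of exposure at most $k$, a value $\epsilon\in[\frac{k}{k+1},1)$, and a {\em target} lottery $\mu^*$. Set
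$$\beta=\frac{\epsilon}{1-\epsilon},\qquad \lambda=\beta-k\ \ge\ 0,\qquad \rho=\frac{\lambda}{\beta}=1-k\cdot\frac{1-\epsilon}{\epsilon}.$$
We search for a stable lottery in the set
$$K=\{\mu\ :\ u_i(\mu)\ge\rho\cdot u_i(\mu^*)\ \text{ for all }i\in V\}.$$
This set is compact and convex, and it contains $\mu^*$.

Fix also a finite family $R$ of mutinies. Given a lottery $\mu$, weight each mutiny by the gain of its least enthusiastic member:
$$w_r=\max\Big\{0,\ \min_{i\in C_r}\big[(1-\epsilon)\cdot u_i(\mu\varphi_r)-u_i(\mu)\big]\Big\}.$$
So $w_r>0$ exactly when $r$ blocks $\mu$. The weights, the loads and $L$ are continuous functions of $\mu$. Put $Z=1+\beta L+\sum_r w_r$ and define
$$F(\mu)\ =\ \mu+\frac1Z\left(\sum_{r\in R}w_r\cdot(\mu\varphi_r-\mu)+\lambda L\cdot(\mu^*-\mu)\right).$$
The last term adapts the idea of~\cite{NSV21} of reserving some probability for the optimum. Here the pull towards the target is proportional to the maximum load. As $Z\ge\lambda L+\sum_r w_r$, the vector $F(\mu)$ is a convex combination of lotteries. Hence $F$ is a continuous map from lotteries to lotteries.

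\begin{lem}\label{lem:drift}
For every lottery $\mu$ and agent $i$,
$$Z\cdot\big(u_i(F(\mu))-u_i(\mu)\big)\ \ge\ \beta(\ell_i-L)\cdot u_i(\mu)+\beta L\rho\cdot u_i(\mu^*)+\sum_{r:\,i\in C_r}w_r^2.$$
\end{lem}
\begin{proof}
The left side splits into three parts. First take a mutiny $r$ with $i\in C_r$ and $w_r>0$. Since $\frac{1}{1-\epsilon}=1+\beta$, we have $u_i(\mu\varphi_r)\ge(1+\beta)(u_i(\mu)+w_r)$. In particular $u_i(\mu\varphi_r)-u_i(\mu)\ge\beta u_i(\mu)+w_r$. So the mutinies that include $i$ contribute at least
$$\beta\ell_i\cdot u_i(\mu)+\sum_{r:\,i\in C_r}w_r^2.$$
Second, by Lemma~\ref{lem:damage}, the mutinies that exclude $i$ contribute at least $-kL\cdot u_i(\mu)$. Third, the target contributes $\lambda L\cdot(u_i(\mu^*)-u_i(\mu))$. Add the three parts, and use $k+\lambda=\beta$ and $\lambda=\beta\rho$. \qed
\end{proof}

\begin{lem}\label{lem:finite}
Some lottery in $K$ is not blocked by any mutiny in $R$.
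\end{lem}
\begin{proof}
Take $\mu\in K$. Dropping the non-negative terms $\beta\ell_i u_i(\mu)$ and $\sum w_r^2$ from Lemma~\ref{lem:drift}, we get
$$u_i(F(\mu))-\rho\cdot u_i(\mu^*)\ \ge\ \Big(1-\frac{\beta L}{Z}\Big)\cdot\big(u_i(\mu)-\rho\cdot u_i(\mu^*)\big)\ \ge\ 0.$$
Thus $F$ maps $K$ continuously into itself. By Brouwer's theorem, $F(\mu)=\mu$ for some $\mu\in K$.

At this fixed point, choose an agent $i$ with $\ell_i=L$. For her, Lemma~\ref{lem:drift} gives $0\ge\sum_{r:\,i\in C_r}w_r^2$. Hence $L=\ell_i=0$. Every coalition is non-empty, so every weight is zero, and no mutiny in $R$ blocks $\mu$. \qed
\end{proof}

\subsection{Bicriteria Guarantees against Coalitions}

We can now prove Theorem~\ref{thm:upper} in a stronger form that holds agent by agent.

\begin{thm}\label{thm:main}
Take a game of exposure at most $k$, a value $\epsilon\in[\frac{k}{k+1},1]$, and any lottery $\mu^*$. There is an $\epsilon$-strong lottery $\mu$ such that
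$$u_i(\mu)\ \ge\ \Big(1-k\cdot\frac{1-\epsilon}{\epsilon}\Big)\cdot u_i(\mu^*)\qquad\forall i\in V.$$
\end{thm}
\begin{proof}
If $\epsilon=1$ then no mutiny blocks and we take $\mu=\mu^*$. Otherwise, for each mutiny $r$, let $K_r$ be the set of lotteries in $K$ that $r$ does not block. Blocking is defined by finitely many strict linear inequalities, so $K_r$ is closed. By Lemma~\ref{lem:finite}, any finitely many of the sets $K_r$ have a common point. As $K$ is compact, all of them have a common point $\mu$. \qed
\end{proof}

Taking $\mu^*$ to be an optimal profile gives Theorem~\ref{thm:upper}. Together with Lemma~\ref{lem:stars}, this proves Theorem~\ref{thm:liquid}(a).

\subsection{A Tight Example}

The loss in Theorem~\ref{thm:main} is already forced by coalitions of size two. In the following game, two poor sailors can always redirect a coin to each other while keeping nearly all of their other income.

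\begin{proof}[of Theorem~\ref{thm:lower}]
An $\epsilon$-strong lottery remains so when $\epsilon$ increases, so we may assume $\epsilon>0$. Let $\theta=\frac{1-\epsilon}{\epsilon}$, take a small $\delta\in(0,1)$, and take an integer $m\ge3/\delta^2$.

There are $m$ crews of $k$ sailors each, and a Queen who has only one action. Each crew holds one coin. A sailor chooses a number in $\mathbb{Z}_k$ and names a recipient, who is either the Queen or a sailor in another crew. The members of a crew are indexed by $\mathbb{Z}_k$, and the sum of their numbers is the index of their {\em captain}. The crew's coin goes to the recipient that its captain names. Each coin is worth $1$ to a sailor and $1/\delta$ to the Queen.

The destination of a coin depends on just $k$ agents, so the exposure is at most $k$ by Lemma~\ref{lem:exposure}. For $k=1$ this is a polymatrix game. Clearly $\Opt=m/\delta$.

Let $\mu$ be $\epsilon$-strong, and let $p_{H,i}$ be the probability that the coin of crew $H$ goes to sailor $i$. Call $i$ {\em poor} if $u_i(\mu)<\theta(1-\delta)$. Take poor sailors $i$ and $j$ in distinct crews $G$ and $H$. They can mutiny as follows. Each changes her number so as to become captain, and names the other. (For $k=1$ this mutiny is blind.) Sailor $i$ now receives the coin of $H$ for certain, and her income from the other crews is unchanged. So she obtains $u_i(\mu)+1-p_{H,i}$. If $p_{H,i}\le\delta$ then
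$$(1-\epsilon)\cdot\big(u_i(\mu)+1-p_{H,i}\big)-u_i(\mu)\ \ge\ \epsilon\cdot\big(\theta(1-\delta)-u_i(\mu)\big)\ >\ 0.$$
The same applies to $j$. Since the mutiny does not block, $p_{H,i}>\delta$ or $p_{G,j}>\delta$.

Suppose $s$ crews contain a poor sailor, and pick one from each. A crew gives its coin with probability above $\delta$ to at most $1/\delta$ sailors. Counting pairs gives $\binom s2\le s/\delta$, so $s\le1+2/\delta\le\delta m$. Thus at least $(1-\delta)m$ crews have no poor sailor. The expected number $Q$ of coins received by sailors therefore satisfies
$$m\ \ge\ Q\ \ge\ k\theta(1-\delta)^2\cdot m.$$
If $\epsilon<\frac{k}{k+1}$ then $k\theta>1$, and this is a contradiction for small $\delta$. Otherwise $k\theta\le1$, and the welfare of $\mu$ is
$$Q+\frac{m-Q}{\delta}\ \le\ \big(\delta+1-k\theta(1-\delta)^2\big)\cdot\Opt\ \le\ (1-k\theta+3\delta)\cdot\Opt.$$
Taking $\delta\le\gamma/3$ finishes the proof. \qed
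\end{proof}

Corollary~\ref{cor:polymatrix} is the case $k=1$ of Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\section{Sharper Guarantees for Liquid Democracy}\label{sec:liquid}

A sailor can collect many coins, but a voter has only one guru. We use this to prove parts (b) and (c) of Theorem~\ref{thm:liquid}.

\subsection{Enlisting the Mutineers}

We start from a target set $D$ of gurus. Whenever a group of outsiders would gain a lot from each other's votes, we enlist the whole group as gurus.

\begin{lem}\label{lem:closure}
Given $q\in[0,1]$ and a non-empty set $D\subseteq V$, we can find in polynomial time a set $T\supseteq D$ such that:\\
\indent (i) Every non-empty $C\subseteq V\setminus T$ contains an agent $i$ with $m_i(T)\ge q\cdot m_i(T\cup C)$.\\
\indent (ii) Every $i\in T\setminus D$ satisfies $q\cdot m_i(T)\ge m_i(D)$.
\end{lem}
\begin{proof}
Begin with $T=D$. While some set $C$ violates (i), add it to $T$. Each added agent has $q\cdot m_i(T\cup C)>m_i(T)\ge m_i(D)$. As $m_i$ is monotone, (ii) holds at the end.

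To find a violating set we peel, as in the stability test of~\cite{RS15}. Start with $C=V\setminus T$ and repeatedly delete an agent $i$ with $m_i(T)\ge q\cdot m_i(T\cup C)$. By monotonicity, no member of a violating set is ever deleted. So the set that remains is violating, or is empty and then (i) holds. \qed
\end{proof}

\begin{lem}\label{lem:sufficient}
Let $p,q\in[0,1]$ satisfy $pq=1-\epsilon$, and let $T$ be given by Lemma~\ref{lem:closure}. Let $\mu$ be a lottery in which only members of $T$ vote, and suppose that
$$u_i(\mu)\ge\max\{p\cdot u_{ii},\ pq\cdot m_i(T)\}\quad\forall i\in T,\qquad u_i(\mu)\ge p\cdot m_i(T)\quad\forall i\notin T.$$
Then $\mu$ is $\epsilon$-strong and $u_i(\mu)\ge p\cdot v_i(D)$ for every agent $i$.
\end{lem}
\begin{proof}
After a mutiny by $C$, every voter lies in $T\cup C$. So agent $i$ obtains at most $m_i(T\cup C)$. If $C\subseteq T$ then every member already has a $pq$ fraction of this. Otherwise, applying (i) to $C\setminus T$ gives a member with $u_i(\mu)\ge p\cdot m_i(T)\ge pq\cdot m_i(T\cup C)$. In neither case does the mutiny block.

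An agent in $D$ receives at least $p\cdot u_{ii}$. An agent in $T\setminus D$ receives at least $pq\cdot m_i(T)\ge p\cdot m_i(D)$, by (ii). An agent outside $T$ receives at least $p\cdot m_i(T)\ge p\cdot m_i(D)$. These are the required bounds. \qed
\end{proof}

\subsection{Taking Turns}

\begin{proof}[of Theorem~\ref{thm:liquid}(b) and (c)]
Let $D$ be a non-empty set with $\sum_i v_i(D)=\Opt$. Once $T$ is chosen, let $f(i)\in T$ attain $m_i(T)$. In both constructions, an agent outside $T$ always delegates to $f(i)$, and an agent with $f(i)=i$ always votes. Call the remaining members of $T$ {\em reluctant}.

For (b), take $p=\epsilon$ and $q=\frac{1-\epsilon}{\epsilon}$. Join each reluctant agent $i$ to $f(i)$. Each component of the resulting graph on $T$ has at most one cycle, so it has a proper $3$-colouring. The lottery selects each colour with probability $1-\epsilon\le\frac13$, and otherwise selects no colour. Each reluctant agent $i$ of the selected colour delegates to $f(i)$, and the rest of $T$ vote. Then each member of $T$ votes with probability at least $p$. A reluctant agent $i$ delegates with probability $pq$, and whenever she does, $f(i)$ votes. So Lemma~\ref{lem:sufficient} applies, and the welfare is at least $\epsilon\cdot\Opt$.

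For (c), take $p=\frac12(1+\sqrt{4\epsilon-3})$ and $q=1-p$, so that $pq=1-\epsilon$. Independently, each reluctant agent $i$ votes with probability $p$ and otherwise delegates to $f(i)$. This is the narcissistic-avaricious strategy of~\cite{NSV21}, confined to $T$. She receives at least $p\cdot u_{ii}+qp\cdot m_i(T)$, and each member of $T$ votes with probability at least $p$. Again Lemma~\ref{lem:sufficient} applies.

It remains to show that the ratio $\epsilon$ in (b) cannot be beaten. The example of~\cite{NSV21} relies on independent play, so we modify it. Take $N$ officers and $N$ passengers. Each officer has utility $\delta$ for every other officer. Passenger number $t$ has utility $1$ for officer number $t$. All other utilities are zero, so $\Opt\ge N$.

Take an $\epsilon$-strong lottery and let $S$ be the random set of officers who vote. Officer $i$ receives at most $\delta\cdot\Prob(i\notin S,\ S\ne\emptyset)$. By a lone mutiny she can obtain $\delta\cdot\Prob(S\setminus\{i\}\ne\emptyset)$. Summing over the officers,
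$$N\cdot\Prob(S\ne\emptyset)-\E|S|\ \ge\ (1-\epsilon)(N-1)\cdot\Prob(S\ne\emptyset).$$
Hence $\E|S|\le\epsilon N+1$. The welfare is at most $\E|S|+\delta N\le(\epsilon+\frac1N+\delta)\cdot\Opt$. Now let $N\to\infty$ and $\delta\to0$. \qed
\end{proof}

\section{Extensions and Computational Complexity}\label{sec:extensions}

\subsection{Model Extensions}

\noindent$\bullet$ {\em Other Objectives}. Theorem~\ref{thm:main} protects each agent and allows any target lottery. So the same ratio holds for weighted welfare, for the minimum expected utility, and for the geometric mean of the expected utilities.

\noindent$\bullet$ {\em Rotas}. In a repeated game no randomness is needed. Replace each probability of an $\epsilon$-strong lottery by a rational number within a factor $1\pm\delta$ of it. Every expected utility, before or after a mutiny, changes by a factor within $1\pm\delta$. The new lottery is the empirical distribution of a finite schedule of pure profiles. If outsiders keep to this schedule, no coalition can multiply the total utility of all its members by more than $\frac{1+\delta}{(1-\delta)(1-\epsilon)}$.

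\subsection{Independent Strategies}

Can a general polymatrix game do without the public lottery? It can, against blind mutinies, if we accept a polylogarithmic factor. The profile can even be an $\epsilon$-Nash equilibrium with almost the welfare ratio of~\cite{NSV21}. Below, $H_N=\sum_{t=1}^N\frac1t$.

\begin{thm}\label{thm:independent}
Let $0<\eta\le\epsilon<1$. Every non-negative polymatrix game with $n\ge2$ agents has an $\epsilon$-Nash equilibrium $\x$, with welfare at least $(\epsilon-2\eta)\cdot\Opt$, such that every blind mutiny has a member $i$ who obtains at most $O\big(\frac{\log^2n}{\eta(1-\epsilon)}\big)\cdot u_i(\x)$.
\end{thm}
\begin{proof}
Let $\mu$ be a $\frac12$-strong lottery and put $U_i=u_i(\mu)$. Let $a^*$ be an optimal profile and let $b^i$ be a profile that maximizes $u_i$. Put $h=1+\ln(2n)$ and $N=\lceil nh\rceil$.

Draw $a^1,\dots,a^N$ independently from $\mu$. Consider an agent with $u_i(b^i)<nU_i$, and put $z=U_i/h$. Since $u_i(a)/z<N$ for every $a$,
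$$\sum_{t=1}^N\Prob\big(u_i(a^t)\ge tz\big)\ =\ \E_{a\sim\mu}\big\lfloor u_i(a)/z\big\rfloor\ \ge\ h-1.$$
So the probability that $u_i(a^t)<tz$ for all $t$ is at most $e^{1-h}=\frac1{2n}$. By the union bound we can fix $a^1,\dots,a^N$ so that each such agent has a $t$ with $u_i(a^t)\ge tU_i/h$.

Define a measure $y$ on $A$, of total mass $\epsilon$. It puts mass $\epsilon-\eta$ on $a^*$, mass $\frac{\eta}{2n}$ on each $b^i$, and mass $\frac{\eta}{2tH_N}$ on each $a^t$. Using $b^i$ if $u_i(b^i)\ge nU_i$, and the appropriate $a^t$ otherwise, we find
\begin{equation}\label{eq:atom}
\max_{a\in A}\ y(a)\cdot u_i(a)\ \ge\ \frac{\eta\,U_i}{2hH_N}\qquad\forall i\in V.
\end{equation}

Now restrict the strategies, as in~\cite{NSV21}. Each agent must place mass $\epsilon$ according to her marginal of $y$, and is free to place the other $1-\epsilon$. Choosing where the free mass goes is a finite game, so it has a mixed equilibrium. This gives a profile $\x$ in which all free mass lies on best responses. Let $B_i$ be the best response utility of agent $i$ against $\x_{-i}$. Then $u_i(\x)\ge(1-\epsilon)B_i$, so $\x$ is an $\epsilon$-Nash equilibrium.

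For any profile $a$, each agent $j$ plays $a_j$ with probability at least $y(a)$. As payoffs are pairwise and non-negative, $u_i(a_i,\x_{-i})\ge y(a)\cdot u_i(a)$. By (\ref{eq:atom}), it follows that $B_i\ge\frac{\eta U_i}{2hH_N}$. It also follows that $a^*_i$, and hence any best response, earns at least $(\epsilon-\eta)\cdot u_i(a^*)$. These actions carry mass at least $1-\eta$, so
$$u_i(\x)\ \ge\ (1-\eta)(\epsilon-\eta)\cdot u_i(a^*)\ \ge\ (\epsilon-2\eta)\cdot u_i(a^*).$$

Finally, take a blind mutiny by $C$ against $\x$. Write the utility of a member $i$ as $I_i+O_i$, where $I_i$ comes from her games with other members and $O_i$ from her games with outsiders. She could earn $O_i$ by deviating alone, so $O_i\le B_i$. The same mutiny against $\mu$ would pay each member at least $I_i$. So some member has $I_i\le2U_i$, and for her
$$I_i+O_i\ \le\ \Big(\frac{4hH_N}{\eta}+1\Big)\cdot B_i\ \le\ \Big(\frac{4hH_N}{\eta}+1\Big)\cdot\frac{u_i(\x)}{1-\epsilon}.$$
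Since $hH_N=O(\log^2n)$, the theorem follows. \qed
\end{proof}

A constant factor is impossible for independent strategies.

\begin{thm}\label{thm:log}
For each $n\ge4$ there is a non-negative polymatrix game with $n$ agents in which every profile of mixed strategies admits a blind mutiny that multiplies the utility of each member by at least $H_n/8$.
\end{thm}
\begin{proof}
Every agent has actions $\{1,\dots,n\}$. Let $t(i,b)\in\{1,\dots,n\}$ be congruent to $b-i$ modulo $n$. An agent $i$ who plays $b$ receives $1/t(i,b)$ for each other agent who plays $b$.

Take a mixed profile $\x$, and let $X_b$ be the expected number of agents playing $b$. By independence, $u_i(\x)\le\max_b X_b/t(i,b)$. For each $b$, at most $X_b/2$ agents have $t(i,b)<X_b/2$. As $\sum_b X_b=n$, at most $n/2$ agents have $u_i(\x)>2$. Let $C$ consist of the others. If all of $C$ play one common action, chosen uniformly at random, then each member obtains at least $(|C|-1)\cdot H_n/n\ge H_n/4$. \qed
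\end{proof}

\subsection{Computational Aspects}

Theorem~\ref{thm:main} is not constructive, and for general polymatrix games this is unavoidable. We use the hardness of label cover~\cite{ALMSS98,Raz98}. An instance is a graph with a constraint on the labels at the ends of each edge. For any fixed $s>0$, it is NP-hard to distinguish instances in which all constraints can be satisfied from those in which at most an $s$ fraction can.

\begin{thm}\label{thm:hard}
Fix $\epsilon\in[\frac12,1)$. It is NP-hard to output an $\epsilon$-strong lottery of a non-negative polymatrix game as a list of profiles and probabilities.
\end{thm}
\begin{proof}
Take a satisfiable label cover instance with edge set $E$ and degrees $d_i>0$. The vertices are agents, the labels are actions, and a satisfied edge pays $1$ to both ends. Let $\mu$ be $\epsilon$-strong, and let $P=\{i:u_i(\mu)<(1-\epsilon)d_i/4\}$.

Each non-empty $C\subseteq P$ has a member $i$ with fewer than $d_i/4$ edges into $C$. Otherwise $C$ could block by switching to a satisfying labelling. Deleting such members one at a time shows that at most $\sum_i d_i/4=|E|/2$ edges lie inside $P$. Hence $\sum_{i\notin P}d_i\ge|E|/2$, and the welfare of $\mu$ is at least $(1-\epsilon)|E|/8$. So some profile in the list satisfies at least a $\frac{1-\epsilon}{16}$ fraction of the edges. This solves the gap problem for any $s<\frac{1-\epsilon}{16}$. \qed
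\end{proof}

Liquid democracy is easier, since only the choice of $D$ in Section~\ref{sec:liquid} is hard.

\begin{thm}\label{thm:algorithm}
In the liquid democracy game, we can compute in polynomial time:\\
\indent (a) For rational $\epsilon\in[\frac23,1]$, an $\epsilon$-strong lottery with welfare at least $\frac\epsilon2\cdot\Opt$.\\
\indent (b) For rational $p\in[\frac12,1]$ and $\epsilon=1-p(1-p)$, an $\epsilon$-strong profile of mixed strategies with welfare at least $\frac p2\cdot\Opt$.
\end{thm}
\begin{proof}
Each $v_i$ is submodular. Indeed, adding $i$ to $S$ changes it by $u_{ii}-m_i(S)$. Adding $j\ne i$ changes it by $\max\{0,u_{ij}-m_i(S)\}$ if $i\notin S$, and by $0$ if $i\in S$. Both changes are non-increasing in $S$.

Buchbinder and Feldman~\cite{BF18} give a deterministic polynomial time $\frac12$-approximation for maximizing a non-negative submodular function without constraints. It yields a set $D$ with $\sum_i v_i(D)\ge\frac12\Opt$, which we may take to be non-empty. Apply the constructions of Section~\ref{sec:liquid} to this set. \qed
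\end{proof}

For the same $p$, the algorithm of~\cite{NSV21} guarantees welfare $p(1-p)\cdot\Opt$, which is smaller whenever $p>\frac12$. Theorem~\ref{thm:algorithm} does not settle their question of matching the bound $\epsilon\cdot\Opt$ in polynomial time.

Three gaps remain in our own results. For $k\ge2$, Theorem~\ref{thm:lower} uses mutineers who see the draw, and a better factor may be possible against blind ones. For liquid democracy, the existence threshold lies between $\frac15$ and $\frac12$, and the exact price of stability is known only for $\epsilon\ge\frac23$. Finally, we do not know whether the right factor for independent strategies is $\log n$ or $\log^2n$.

\end{document}
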